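\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal R}
\newcommand{\zA}{z^{\mathrm A}}
\newcommand{\zT}{z^{\mathrm T}}
\newcommand{\zR}{z^{\mathrm{Rat}}}
\newcommand{\zB}{z^{\mathrm{base}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Reconstruction Advantage\\
of Rational Sparse Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational sparse autoencoder (RSAE) applies one shared, clipped rational
function to all of its pre-activations. Yin, Tang, Townsend and Yu proved,
under two assumptions, that at expected sparsity $k$ an RSAE can lower the
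reconstruction risk of JumpReLU by $gk-\varepsilon$ and that of fixed raw TopK
by $gk-c\sqrt k-\varepsilon$. We give a shorter and more elementary proof of
the full theorem. The gain comes from multiplying each active coefficient by
$1+t$ or $1-t$. Rational functions enter only afterwards, through the
Weierstrass theorem on $[0,1]$, and per-feature thresholds are handled by
adding up dilated copies of per-feature activations. The assumptions are
unchanged, and the constant $g$ is at least four times the original one.
\end{abstract}

\section{Introduction}

Sparse autoencoders (SAEs) describe the activations of a language model by a
few directions from a large dictionary \citep{bricken}. The encoder activation
decides which directions are used and with what coefficients. TopK keeps the
$k$ largest scores \citep{gao}, and JumpReLU keeps each score that exceeds its
own threshold \citep{jump}. Both pass the surviving scores to the decoder
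unchanged, even when scores of a given size are systematically too large or too
small.

\citet{yin} introduced the \emph{Rational Sparse Autoencoder} (RSAE), whose
trainable activation can correct such errors. Their main result, Theorem~2
(given quantitatively as their Theorems~A.4 and~A.7), shows that the correction
gains an amount linear in $k$ at the same expected sparsity. Most of their
proof is spent on making the correction rational, which takes two successive
rational approximations for each baseline. We know of no other proof.

In this work we show that much of that effort can be avoided. The correction
need not be rational, or even continuous, because every nonnegative
square-integrable response is a limit of rational functions with the required
sign. These functions vanish at the threshold and at infinity. Several of them
can therefore be dilated and \emph{added}: the sum keeps the required sign, and
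at each scale only one summand is visible.

\paragraph{Contributions.}
We prove both cases of the theorem from three short lemmas. Beyond elementary
inequalities and dominated convergence, we use only two textbook facts, stated
in Section~\ref{sec:prelim}. No result of \citet{yin} is assumed. The proof
also gives a larger $g$, an explicit $c$, and a denominator of exactly the form
used in the RSAE architecture.

\section{Preliminaries and Related Work}
\label{sec:prelim}

\paragraph{Sparse autoencoders.}
Let $Y\in L^2(\Omega;\R^d)$ be the input with the decoder bias subtracted,
$S=WY+b\in\R^M$ the vector of scores, and $D=[d_1,\dots,d_M]$ a decoder with
unit columns. Here $W,b,D$ are deterministic. The risk
$\risk(z)=\E\norm{Y-Dz}_2^2$ is a continuous function of the code
$z\in L^2(\Omega;\R^M)$. Given thresholds $\theta_j>0$, put
\[
  \chi_j=\mathbf 1\{S_j>\theta_j\},\qquad N=\sum_{j=1}^M\chi_j,\qquad
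  z^0_j=S_j\chi_j .
\]
There are two baselines.
\begin{itemize}
\item \emph{JumpReLU.} The thresholds are arbitrary, $\zB=z^0$, and
  $k=\E N>0$.
\item \emph{Fixed raw TopK.} Here $k\in\{1,\dots,M-1\}$, and almost surely the
  scores are distinct and at least $k$ of them are positive. The code $\zB=\zT$
  keeps the $k$ largest scores and sets the others to zero. We assume that a
  common threshold $\theta_j=\tau>0$ gives $\E N=k$.\footnote{\citet{yin} also
  assume that the pooled law of the scores has no atoms. We do not need this.}
  Let $L_m$ be the squared reconstruction error when the $m$ largest scores are
  kept, and let $H_m=L_{m-1}-L_m$ be the gain from rank $m$.
\end{itemize}

\paragraph{Rational activations.}
Trainable rational activations were studied by \citet{molina}, \citet{boulle}
and \citet{tang}. With an affine encoder $\widehat S$ and
$[u]_+=\max\{u,0\}$, the RSAE code of \citet{yin} is
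\begin{equation}
  \zR_j=C_{\mathrm{out}}\bigl[r(\widehat S_j/C_{\mathrm{in}})\bigr]_+,
  \qquad
  r(u)=\frac{P(u)}{1+\sum_{i=1}^q|\beta_i|\,|u|^i},
  \label{eq:rsae}
\end{equation}
where $P$ is a polynomial. We always take $C_{\mathrm{in}}=C_{\mathrm{out}}=1$.

\paragraph{Approximation tools.}
We use the Weierstrass theorem, which says that polynomials are uniformly dense
in $C[0,1]$. We also use that, for a finite Borel measure $\mu$ on an open
interval, continuous functions with compact support in that interval are dense
in $L^2(\mu)$ \citep[Theorems~2.18 and~3.14]{rudin}.

\paragraph{Ideas taken from earlier work.}
We keep the plan of \citet{yin}, which is to pass to a threshold support and
then calibrate multiplicatively on it. The centered telescoping sum in
Lemma~\ref{lem:support} is theirs, as are the moment bound and the quadratic
expansion in Lemma~\ref{lem:gain}. The moment bound is an instance of the
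fourth moment method \citep{berger}. They also fix the support by multiplying a
sign factor by a positive one, and they place JumpReLU features at separate
scales. Storing many functions in different parts of one activation goes back
to \citet{maiorov}; see also \citet{guliyev}.
Section~\ref{sec:construction} describes what we change.

\section{Same-Budget Reconstruction Advantage}

Let $\zA_j=f(S_j)\chi_j$, where $f$ minimizes the risk among the responses
$f(s)=\alpha s$ with $\alpha\ge0$. For TopK the responses
$f(s)=\alpha(s-\tau)$ with $\alpha\ge0$ are allowed as well. Since $f(s)=s$ is
a candidate,
\begin{equation}
  \risk(\zA)\le\risk(z^0).
  \label{eq:affine}
\end{equation}
Write $e=Y-D\zA$ for the residual. The score $S_J$, coefficient $Z_J$ and
residual alignment $Q$ of a typical active feature have the probability law
\[
  \E_*F(S_J,Z_J,Q)
  =\frac1k\sum_{j=1}^M
   \E\bigl[\chi_j\,F(S_j,\ \zA_j,\ \zA_j\,d_j^{\mathsf T}e)\bigr].
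\]
Let $\ell(s)$ be a Borel version of $\E_*[Q\mid S_J=s]$. For a bounded Borel
function $\phi$, put $X^\phi_j=\zA_j\phi(S_j)$. The next two assumptions are
Assumptions~A.2 and~A.3 of \citet{yin}. All constants in them are finite, and
all except $\lambda$ are nonnegative.

\begin{assumption}[Stability]
\label{ass:stab}
We have $\E_*Z_J^2\le A_2^2$, and
$\E\norm{DX^\phi}_2^2\le\bar\kappa_X\E\norm{X^\phi}_2^2$ whenever
$|\phi|\le1$. For TopK only, we also have
$\operatorname{Var}(N)\le\bar\kappa_Nk$ and
$\max_m\norm{H_m-\lambda}_{L^\gamma}\le B$ for some $\gamma>2$ and
$\lambda\in\R$.
\end{assumption}

\begin{assumption}[Nonlinear-calibration persistence]
\label{ass:pers}
For some $\sigma>0$, $C_Q>0$ and $\rho\in(0,1]$,
\[
  \E_*Q^2\ge\sigma^2,\qquad
  \E_*Q^4\le C_Q(\E_*Q^2)^2<\infty,\qquad
  \E_*\ell(S_J)^2\ge\rho\,\E_*Q^2 .
\]
\end{assumption}

\begin{theorem}[Same-budget reconstruction advantage]
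\label{thm:main}
Suppose Assumptions~\ref{ass:stab} and~\ref{ass:pers} hold, and put
$a_0=\sigma\rho^{3/2}/\sqrt{C_Q}$ and $q_0=\bar\kappa_XA_2^2$. Then $q_0>0$.
Define
\[
  g=\min\Bigl\{a_0,\frac{a_0^2}{q_0}\Bigr\}
  \qquad\text{and, for TopK,}\qquad
  c=\frac{2(\gamma-1)}{\gamma-2}\,B\sqrt{\bar\kappa_N}.
\]
For every $\varepsilon>0$, some RSAE code~\eqref{eq:rsae} with decoder $D$ and
width $M$ has the following properties.
\begin{enumerate}
\item[(a)] The shared activation $r$ is a rational function of finite degree,
  with no real poles and a nonconstant reduced denominator.
\item[(b)] The encoder is $\widehat S=S$ for TopK. For JumpReLU,
  $\widehat S_j$ is a positive multiple of $S_j-\theta_j$.
\item[(c)] The support of $\zR$ is exactly $\{j:S_j>\theta_j\}$, so
  $\E\norm{\zR}_0=k$.
\item[(d)] We have $\risk(\zR)\le\risk(z^0)-gk+\varepsilon$, and
\[
  \risk(\zB)-\risk(\zR)\ge
  \begin{cases}
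    gk-c\sqrt k-\varepsilon & \text{for TopK},\\
    gk-\varepsilon & \text{for JumpReLU}.
  \end{cases}
\]
\end{enumerate}
\end{theorem}

The constant of \citet{yin} is $g_0=\min\{a_0/8,\,a_0^2/(4q_0)\}\le g/4$, so
Theorem~\ref{thm:main} contains their Theorems~2, A.4 and~A.7. In particular,
along a sequence of TopK instances with common assumption bounds and
$k\to\infty$, a strict improvement is available as soon as $k>(c/g)^2$. The
center $\lambda$ may vary along the sequence, since it enters neither constant.
Choosing $\varepsilon=3gk/4$ gives their bounds with no $\varepsilon$ term.

The complete proof is in Appendix~\ref{app:proof}.

\section{Construction}
\label{sec:construction}

The RSAE of Theorem~\ref{thm:main} is built in two steps.

\paragraph{Step 1: Calibration by a sign.}
Multiply each active coefficient by $1+t\operatorname{sign}\ell(S_j)$
(Lemma~\ref{lem:gain}). \citet{yin} instead introduce a signed measure, take
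its polar density, and approximate that density first by a continuous function
and then by a rational one. None of this is needed, because Step~2 accepts
discontinuous responses. For TopK we must also pay for moving to the threshold
support (Lemma~\ref{lem:support}). There, one pointwise truncation replaces
their rank-by-rank use of the H\"older and Chebyshev inequalities and their
separate treatment of small and large variance.

\paragraph{Step 2: Rational realization.}
For a single threshold $\theta$, use
\begin{equation}
  r(s)=\frac{s-\theta}{1+s^2}\;p\Bigl(\frac1{1+s^2}\Bigr),
  \qquad p\text{ a polynomial that is positive on }[0,1]
  \label{eq:gate}
\end{equation}
(Lemma~\ref{lem:gate}). This replaces their approximation of a square root in a
weighted $L^4$ space by means of the locally compact Stone--Weierstrass
theorem. For per-feature thresholds, fit one such function $r_j$ with
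$\theta=0$ to each shifted score $S_j-\theta_j$. Then take $K$ large and set
\begin{equation}
  r(u)=\sum_{i=1}^M r_i(K^{-i}u),\qquad \widehat S_j=K^j(S_j-\theta_j).
  \label{eq:sum}
\end{equation}
This formula replaces their two-sided truncation of the scores, recursive
choice of disjoint intervals, continuous extension, tail estimate and final
rational approximation.

\section{Conclusion}

The reconstruction advantage of the RSAE rests on two independent facts. A
correction by a sign gains $gk$, and clipped rational functions approximate
every nonnegative square-integrable response on a threshold support. Treating
them separately shortens the proof and improves its constant.

\paragraph{Limitations.}
Like the original, the proof establishes existence only. It does not bound the
degree of $r$ or the encoder scales, so it gives no guarantee for the
type-$(9,8)$ activations trained by \citet{yin}. We have not tested the
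assumptions on trained models.

\appendix
\section{Theoretical Derivation}
\label{app:proof}

\subsection{Advantage over Fixed Raw TopK}

Assumptions~\ref{ass:stab} and~\ref{ass:pers} are in force throughout. The
first lemma concerns TopK only. The other two serve both baselines.

\begin{lemma}[Cost of the threshold support]
\label{lem:support}
For TopK, $|\risk(\zT)-\risk(z^0)|\le c\sqrt k$.
\end{lemma}

\begin{proof}
The codes $\zT$ and $z^0$ have squared errors $L_k$ and $L_N$. They differ on
the ranks in
\[
  I=\{m:\min(k,N)<m\le\max(k,N)\},
\]
a set of size $\Delta=|N-k|$. By telescoping,
$L_k-L_N-\lambda(N-k)=\pm\sum_{m\in I}(H_m-\lambda)$. Since $\E N=k$,
\[
  |\risk(\zT)-\risk(z^0)|\le\E\sum_{m\in I}|H_m-\lambda| .
\]
Put $v=(\E\Delta^2)^{1/2}\le\sqrt{\bar\kappa_Nk}$. The right side vanishes if
$B=0$ or $v=0$, so assume that both are positive. Let $G_m=|H_m-\lambda|/B$, so
that $\E G_m^\gamma\le1$.

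We truncate $G_m$ at a level that grows with the distance
$\delta_m=\max\{m-k,\,k+1-m\}$ from the cut. With $T_m=1+\delta_m/v$,
\[
  G_m\le T_m+G_m^\gamma\,T_m^{1-\gamma},
\]
because the first term suffices when $G_m\le T_m$ and the second suffices
otherwise. We have $\delta_m\le\Delta$ for $m\in I$, and $\delta_m$ takes each
positive integer value at most twice. Therefore
\[
  \E\sum_{m\in I}G_m
  \le\E\Bigl[\Delta\Bigl(1+\frac\Delta v\Bigr)\Bigr]+\sum_{m=1}^MT_m^{1-\gamma}
  \le2v+2\int_0^\infty\Bigl(1+\frac xv\Bigr)^{1-\gamma}dx
  =\frac{2(\gamma-1)}{\gamma-2}\,v .
\]
Multiplying by $B$ finishes the proof.
\end{proof}

\begin{lemma}[Gain from a sign correction]
\label{lem:gain}
For either baseline, $q_0>0$. Put $t=\min\{1,a_0/q_0\}$ and
$h(s)=f(s)\,(1+t\operatorname{sign}\ell(s))$. Then $h\ge0$ on each
$(\theta_j,\infty)$, the code $\bar z_j=h(S_j)\chi_j$ is square integrable, and
\[
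  \risk(\bar z)\le\risk(z^0)-gk .
\]
\end{lemma}

\begin{proof}
Abbreviate $\ell=\ell(S_J)$ under $\E_*$. H\"older's inequality, the
conditional Jensen inequality $\E_*\ell^4\le\E_*Q^4$, and
Assumption~\ref{ass:pers} give
\[
  \rho^3(\E_*Q^2)^3\le(\E_*\ell^2)^3\le(\E_*|\ell|)^2\,\E_*\ell^4
  \le(\E_*|\ell|)^2\,C_Q(\E_*Q^2)^2 .
\]
Hence $\E_*|\ell|\ge a_0$. Take $\phi=\operatorname{sign}\ell$. By the
definition of $\E_*$ and Assumption~\ref{ass:stab},
\[
  \E[e^{\mathsf T}DX^\phi]=k\,\E_*[Q\phi(S_J)]=k\,\E_*|\ell|\ge a_0k,
  \qquad
  \E\norm{DX^\phi}_2^2\le\bar\kappa_Xk\,\E_*Z_J^2\le q_0k .
\]
The first bound shows that $DX^\phi\ne0$ in $L^2$, so the second forces
$q_0>0$. Since $\bar z=\zA+tX^\phi$ and $tq_0\le a_0$, expanding the square
gives
\[
  \risk(\zA)-\risk(\bar z)\ge2ta_0k-t^2q_0k\ge ta_0k=gk .
\]
Now apply~\eqref{eq:affine}. Finally, $t\le1$ gives $0\le h\le2f$ on each
$(\theta_j,\infty)$. As $f$ is affine, $\bar z\in L^2$.
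\end{proof}

For $\theta\ge0$, call a quotient of real polynomials $r=P_1/P_2$ a
\emph{$\theta$-gate} if
\begin{enumerate}
\item[(i)] $P_2$ is even, has nonnegative coefficients, and $P_2(0)=1$;
\item[(ii)] $\deg P_1<\deg P_2$;
\item[(iii)] $\operatorname{sign}r(s)=\operatorname{sign}(s-\theta)$ for every
  $s\in\R$.
\end{enumerate}
By (i), a gate has the form~\eqref{eq:rsae} and has no real poles. By (ii), it
is bounded and tends to zero at $\pm\infty$. It is nonzero by (iii), and so it
is not a polynomial. Every gate therefore satisfies
Theorem~\ref{thm:main}(a).

\begin{lemma}[Density of gates]
\label{lem:gate}
Let $\theta\ge0$ and let $\mu$ be a finite Borel measure on $(\theta,\infty)$.
Every nonnegative $\psi\in L^2(\mu)$ is an $L^2(\mu)$ limit of $\theta$-gates.
\end{lemma}

\begin{proof}
Continuous functions with compact support in $(\theta,\infty)$ are dense in
$L^2(\mu)$, and taking the positive part of a function does not increase its
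distance to $\psi$. So we may assume that $\psi\ge0$ is such a function. The
map $w(s)=1/(1+s^2)$ is a homeomorphism from $(\theta,\infty)$ onto
$(0,w(\theta))\subset[0,1]$. Hence
\[
  \psi(s)=(s-\theta)\,w(s)\,F(w(s)),\qquad s>\theta,
\]
where $F\ge0$ is continuous with compact support in $(0,w(\theta))$. Extend $F$
by zero to $[0,1]$. Given $\eta>0$, the Weierstrass theorem applied to $F+\eta$
yields a polynomial $p$, of degree $n$ say, with $F<p<F+2\eta$ on $[0,1]$.

Define $r$ by~\eqref{eq:gate}. Its denominator is $(1+s^2)^{n+1}$, its
numerator has degree at most $2n+1$, and $p>0$ on $[0,1]$. So $r$ is a
$\theta$-gate. For $s>\theta$ we have $0<(s-\theta)w(s)\le\frac12$, and
therefore $|r(s)-\psi(s)|\le\eta$. As $\mu$ is finite, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for TopK]
Take $h$ and $\bar z$ from Lemma~\ref{lem:gain}. Let $\mu$ be the sum of the
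laws of the $S_j$, restricted to $(\tau,\infty)$, so that $h\in L^2(\mu)$. For
any $\tau$-gate $r$, the code $\zR_j=[r(S_j)]_+=r(S_j)\chi_j$ satisfies
(a)--(c), and
\[
  \E\norm{\zR-\bar z}_2^2=\norm{r-h}_{L^2(\mu)}^2 .
\]
By Lemma~\ref{lem:gate} and the continuity of $\risk$, we can choose $r$ with
$\risk(\zR)\le\risk(\bar z)+\varepsilon$. Lemmas~\ref{lem:gain}
and~\ref{lem:support} now give (d).
\end{proof}

\subsection{Advantage over JumpReLU}

\begin{proof}[Proof of Theorem~\ref{thm:main} for JumpReLU]
Take $h$ and $\bar z$ from Lemma~\ref{lem:gain}, and put $U_j=S_j-\theta_j$.
For each $j$, apply Lemma~\ref{lem:gate} with $\theta=0$ to the function
$u\mapsto h(u+\theta_j)$ and the law of $U_j$ restricted to $(0,\infty)$. By
the continuity of $\risk$, we obtain $0$-gates $r_1,\dots,r_M$ for which the
code $\tilde z_j=[r_j(U_j)]_+$ satisfies
$\risk(\tilde z)<\risk(\bar z)+\varepsilon$.

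For $K>0$, define $r$ and $\widehat S$ by~\eqref{eq:sum}. When $\theta=0$,
properties (i)--(iii) are preserved by positive dilations, and also by sums
written over the product of the denominators. So $r$ is a $0$-gate, and
$\zR_j=[r(\widehat S_j)]_+$ satisfies (a)--(c) for every $K$. Each $r_i$ is
continuous and vanishes at $0$ and at $\pm\infty$. Hence, at every sample
point,
\[
  r(\widehat S_j)=r_j(U_j)+\sum_{i\ne j}r_i(K^{j-i}U_j)
  \longrightarrow r_j(U_j)\qquad\text{as }K\to\infty .
\]
Since $|r|\le\sum_i\norm{r_i}_\infty$ for all $K$, dominated convergence gives
$\zR\to\tilde z$ in $L^2$. Thus $\risk(\zR)<\risk(\bar z)+\varepsilon$ for
large $K$, and Lemma~\ref{lem:gain} gives (d).
\end{proof}

\end{document}
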